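# Resolution Limits of Gaussian Kernel Embeddings for Orbit Determination of Spacecraft Clusters under Uniform Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds the accuracy of orbit determination from a kernel mean embedding, the approach of Sharma and Cutler. The data are $n$ unlabeled scalar measurements, such as Doppler shifts, of $k$ spacecraft over a fixed visibility window, with analytic dynamics and uniform noise. We consider all $L$-Lipschitz functions of the empirical Gaussian embedding with bandwidth $\sigma$, and show that their best accuracy is governed by $D=\log L/\log(1+\sigma\sqrt{\log L})$. Suppose that the system is observable with nonsingular Gramian, a fixed positive fraction of detections is uniform clutter, and $L$ exceeds a large power of $n$. If $D=n^{a+o(1)}$, the optimal worst-case error is $n^{-(1+(2k-1)a)/(2k)+o(1)}$ for $0<a<1/2$, and it jumps to $n^{-1+o(1)}$ for $a>1/2$. Our lower bounds need no observability. With or without clutter, they show that direct distribution regression with a fixed Gaussian embedding, a fixed Hölder outer kernel and polynomially small regularization has worst-case error at least of order $n^{-1/(2k)}/\log^2 n$, however many training orbits it uses.

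## 1 Introduction

Small spacecraft are often released in clusters and tracked by inexpensive ground stations. Such a station may record only the time and Doppler shift of each transmission. Sharma and Cutler (2018) proposed treating these records as an i.i.d. sample, embedding the sample in a reproducing kernel Hilbert space (RKHS), and learning the orbital elements from simulated embeddings. They gave conditions for consistency. They assume a compact observation space, and their Doppler experiments model the noise as uniform with a width of 200 Hz.

This noise model is very informative. The observations fill bands with sharp edges, and the parameters of a density with jumps can typically be estimated at rate $1/n$ (Ibragimov and Has'minskii, 1981; Chernozhukov and Hong, 2004). The embedding appears to preserve this information, since for a characteristic kernel it determines the sample up to order and is therefore sufficient (Park et al., 2016). We ask how much of the information a regularized regressor can extract.

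Existing theory does not settle this question. Bounds for distribution regression (Szabó et al., 2016; Bachoc et al., 2023) compare the learned function with the regression function on exact embeddings. Root-$n$ guarantees for minimum discrepancy estimation (Briol et al., 2019; Chérief-Abdellatif and Alquier, 2022) concern one particular estimator. The lower bounds of Tolstikhin et al. (2017) and Cribeiro-Ramallo et al. (2026) concern estimation of the embedding or of a discrepancy.

Closer to our question, Vayer and Gribonval (2023) and Pegoraro (2026) show that the Gaussian embedding has no Hölder inverse over all distributions on a ball. This leaves open what can be recovered from a typical sample of a finite-dimensional model. Belkin (2018) and Hagrass and Sriperumbudur (2026) show, for regression and testing respectively, that smooth kernels with polynomial regularization resolve only logarithmically fine structure. Our Lemma 1 expresses the same idea. The main difficulty here is that a nonlinear regressor can also exploit the fine digits of the random embedding, and we find that above a threshold this improves the rate.

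The exponent $1/(2k)$ is known for equal-weight mixtures with smooth noise (Hundrieser et al., 2025; see also Heinrich and Kahn, 2018). We borrow power sum matching and the use of Newton's identities from that literature. There the exponent limits every estimator. Here it is a cost of using the embedding stably.

We make three contributions.

1. We compare the laws of empirical moment vectors in total variation, with the number of moments as large as $n^{1-\eta}$ for any fixed $\eta>0$ (Theorem 2 and Lemma 4).
2. We derive lower bounds for all Hölder functions of the Gaussian embedding, in terms of the Hölder constant and the bandwidth (Theorem 5). They apply to distribution regression with any training set.
3. For observable systems with clutter, we match these bounds for Lipschitz functions up to logarithms, on both sides of a discontinuous transition at $D\approx\sqrt n$ (Theorem 6).

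Section 2 collects background and Section 3 states the problem. Section 4 analyzes the empirical embedding. Section 5 gives the risk bounds, which are proved in the Appendix. Section 6 discusses their consequences and Section 7 concludes.

## 2 Background

**Notation.** Positive constants $c,C$ may change from line to line. They may depend on the model and on parameters declared fixed, but not on $n$, $\sigma$ or $L$. All statements are for sufficiently large $n$. The empirical measure of $x=(x_1,\dots,x_n)$ is $\widehat P_x$. We write $\mathcal F\nu(\omega)=\int e^{i\omega\cdot z}\,d\nu(z)$, and $\mathrm{TV}$ for total variation distance. Matrix norms are operator norms unless stated otherwise.

**Gaussian embedding.** For a finite signed measure $\nu$ on $\mathbb R^2$, let $\Phi(\nu)=\int e^{-|\cdot-z|^2/(2\sigma^2)}\,d\nu(z)$. Its RKHS norm is given by
$$\|\Phi(\nu)\|^2=\frac{\sigma^2}{2\pi}\int|\mathcal F\nu(\omega)|^2e^{-\sigma^2|\omega|^2/2}\,d\omega. \tag{1}$$

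### 2.1 Distribution Regression

Given training embeddings $\mu_i$ and scalar labels $\theta_i$, distribution regression minimizes
$$\frac1N\sum_{i=1}^N(F(\mu_i)-\theta_i)^2+\xi\|F\|^2$$
over a second RKHS. Assumption L II of Sharma and Cutler requires the feature map of this RKHS to be $\beta$-Hölder, with some constant $\mathfrak L$. Comparison with $F=0$ shows that the minimizer has $\xi\|\widehat F\|^2\le\max_i\theta_i^2$. Hence, for every training set,
$$|\widehat F(\mu)-\widehat F(\mu')|\le\frac{\mathfrak L\max_i|\theta_i|}{\sqrt\xi}\,\|\mu-\mu'\|^\beta. \tag{2}$$

### 2.2 Standard Inequalities

**Polynomials.** A polynomial $q$ of degree at most $M$ on $[-1,1]$ satisfies Markov's inequality $\|q'\|_\infty\le M^2\|q\|_\infty$ and Nikolskii's inequality $\|q\|_\infty\le(M+1)\|q\|_2$. For real $|z|\ge1$ it satisfies Chebyshev's growth bound $|q(z)|\le(|z|+\sqrt{z^2-1})^M\|q\|_\infty$.

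**Matrix Chernoff bounds** (Tropp, 2012). Let $Y$ be a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $R$. If $\mathbb EY=I$, then $P(\|Y-I\|>1/4)\le2me^{-c/R}$. In general, $P(\|Y\|\ge s)\le m2^{-s/R}$ for $s\ge6\|\mathbb EY\|$.

**Roots** (Ostrowski, 1966, Appendix A). Suppose two monic polynomials of degree $k$ have their roots in the closed unit disc and their coefficients within $\delta$ of each other. Then their roots can be paired within $C_k\delta^{1/k}$.

## 3 Problem Setup

An orbit is a point $\gamma$ in a compact Euclidean box $\mathcal J$ with nonempty interior. All orbits are visible throughout a compact time interval $\mathcal T$, and $u(\gamma,t)$ is the noiseless scalar measurement. We choose units so that the noise is uniform on $[-1,1]$. Observations of $\gamma$ then fill the band
$$\mathcal B_\gamma=\{(t,y):t\in\mathcal T,\ |y-u(\gamma,t)|\le1\}.$$
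The observation space $\mathcal X$ is a closed rectangle containing all bands in its interior.

A cluster is $\Gamma=(\gamma_1,\dots,\gamma_k)\in\mathcal J^k$. It produces $n$ independent unlabeled observations from the law $P_\Gamma$ with density
$$f_\Gamma=\frac{\alpha}{|\mathcal X|}\mathbf 1_{\mathcal X}+\frac{1-\alpha}{2k|\mathcal T|}\sum_{j=1}^k\mathbf 1_{\mathcal B_{\gamma_j}}.$$
The fixed number $\alpha\in[0,1)$ is the fraction of false detections, or clutter. We use two assumptions.

**A I.** The function $u$ is real analytic on a neighborhood of $\mathcal J\times\mathcal T$.

**A II.** For all $\gamma,\gamma'\in\mathcal J$, $\|u(\gamma,\cdot)-u(\gamma',\cdot)\|_{L^2(\mathcal T)}\ge c|\gamma-\gamma'|$.

Let $d(\Gamma,\Gamma')=\min_\pi\max_j|\gamma_j-\gamma'_{\pi(j)}|$, where $\pi$ ranges over permutations. Under A I,
$$\mathrm{TV}(P_\Gamma,P_{\Gamma'})\le C\,d(\Gamma,\Gamma'). \tag{3}$$

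The target $\theta(\Gamma)$ is the largest value in the cluster of a chosen orbital element, say the first. For $k=1$ it is simply that element. Define
$$\mathcal R_n^\beta(\sigma,L)=\inf_F\ \sup_{\Gamma\in\mathcal J^k}\mathbb E_\Gamma\big|F(\Phi(\widehat P_x))-\theta(\Gamma)\big|,$$
where $F$ ranges over real functions of embeddings with $|F(\mu)-F(\mu')|\le L\|\mu-\mu'\|^\beta$. The function $F$ may use complete knowledge of the model. Throughout, $\beta\in(0,1]$ and $\sigma_0$ are fixed, and
$$n^{-1}\le\sigma\le\sigma_0,\qquad L\ge n,\qquad D=\frac{\log L}{\log(1+\sigma\sqrt{\log L})}.$$
These conditions imply $D\to\infty$.

**Remark.**

- A I holds for range rate under $n$-body dynamics away from collisions, if the station moves analytically.
- A II holds if $\gamma\mapsto u(\gamma,\cdot)$ is injective and its observability Gramian is nonsingular on $\mathcal J$. It is used only for upper bounds, and we do not verify it for a particular propagator.
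- The upper bounds hold for every target that is 1-Lipschitz with respect to $d$.
- Sharma and Cutler allow general bounded universal kernels. We treat the Gaussian kernel.

## 4 Information Content of the Empirical Embedding

### 4.1 Framework

We first show that $D$ is the resolution of an embedding known to precision $1/L$. Fix $b\ge1$ with $\mathcal X\subset\{|z|\le b\}$.

**Lemma 1.** *Let $\nu$ be a difference of two probability measures on $\mathcal X$.*

*(a) If $\nu$ annihilates all polynomials of degree at most $M$, where $M\ge4ebD$, then $\|\Phi(\nu)\|\le3L^{-4}$.*

*(b) There is $c_1>0$ such that, if $L\ge n^3$ and $\|\Phi(\nu)\|\le\operatorname{diam}(\mathcal J)/L$, then*
$$\sup_{|\omega|\le c_1D}|\mathcal F\nu(\omega)|\le C(L^{-1/8}+e^{-cD}).$$

**Proof.** Put $s=\sigma\sqrt{\log L}$, so that $(1+s)^D=L$. We use $\sqrt{1+s}\le s/\log(1+s)\le1+s$. The Taylor polynomial of $\mathcal F\nu$ of degree $M-1$ has error at most $2(eb|\omega|/M)^M$.

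(a) This Taylor polynomial is zero. Let $R=4\sqrt{\log L}/\sigma$. Then $ebR/M\le\log(1+s)/s\le(1+s)^{-1/2}$. For $|\omega|\le R$ we obtain $|\mathcal F\nu(\omega)|^2\le4(1+s)^{-M}\le4L^{-8}$. The region $|\omega|>R$ contributes at most $4e^{-\sigma^2R^2/2}=4L^{-8}$ to (1).

(b) Now let $R=\sqrt{\log L}/(2\sigma)$ and $h=\max_{|\omega|\le R}|\mathcal F\nu(\omega)|\le2$. Since $\mathcal F\nu$ is $2b$-Lipschitz, its modulus is at least $h/2$ on a disc of radius $h/(4b)$ about a maximizer. By (1),
$$\|\Phi(\nu)\|^2\ge ch^4\sigma^2e^{-\sigma^2R^2}\ge ch^4/L.$$
Thus $h\le CL^{-1/4}$.

Take $M=\lfloor D/8\rfloor$ and suppose $R\le|\omega|\le M/(20b)$. Apply the growth bound to the Taylor polynomial on the line through $0$ and $\omega$. This gives
$$|\mathcal F\nu(\omega)|\le(2|\omega|/R)^Mh+4(2eb|\omega|/M)^M\le(1+s)^Mh+4e^{-M}.$$
Finally, $(1+s)^M\le L^{1/8}$. ∎

### 4.2 Mathematical Analysis

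By Lemma 1(a), a stable estimator cannot distinguish two samples whose moments agree up to degree $CD$. We next give conditions under which samples from different laws can be coupled to have exactly the same moments.

Let $Z$ be uniform on a bounded open set $\Omega\subset\mathbb R^2$, and let $\mathcal A\subset\mathbb R^2$ be compact. Let $\chi:\mathbb R^2\to[0,1]$ be a nonzero $C^2$ function with compact support in $\Omega$. Put $\|p\|_\chi^2=\mathbb E|\chi(Z)\nabla p(Z)|^2$. Consider the following conditions on all polynomials $p$ of degree at most $M$, with the Frobenius norm on matrices.

**M I.** $\sup|\chi\nabla p|^2\le K\|p\|_\chi^2$.

**M II.** $\sup|\nabla\chi|\le\Lambda$, $\ \mathbb E|\nabla(\chi\nabla p)(Z)|^2\le\Lambda^2\|p\|_\chi^2$, and $\sup|\nabla(\chi\nabla p)|^2\le\Lambda^2K\|p\|_\chi^2$.

**M III.** $|p(z)-p(z')|\le B\|p\|_\chi$ for $z,z'\in\mathcal A$.

**Theorem 2.** *Fix $\eta,c_0\in(0,1)$ and let $r=\lceil4/\eta\rceil$. Assume M I–M III with $M\le n$, $K\le n^{1-\eta}$ and $\Lambda^2B^2\le n^{1-\eta}$. Let $Q,Q'$ be probability measures that both dominate $c_0\,\mathrm{Unif}(\Omega)$. Suppose $Q-Q'$ is supported in $\mathcal A$ and annihilates polynomials of degree at most $rM$. Then the laws under $Q^n$ and $Q'^n$ of the vector of empirical moments of degree at most $M$ are within $C/n$ in total variation.*

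The proof combines Lindeberg replacement with splitting and integration by parts. The latter two devices are used by Bally and Caramellino (2016) in fixed dimension.

**Proof.** Let $\psi=(\psi_1,\dots,\psi_m)$ be a $\|\cdot\|_\chi$-orthonormal basis of the polynomials of degree at most $M$ with zero constant term. Then $m\le Cn^2$, and it suffices to compare the laws of $\sum_i\psi(x_i)$.

*Step 1: a vector field that translates the sum.* Let $n_0=\lfloor c_0n/(2r)\rfloor$. Take independent copies $Z_1,\dots,Z_{n_0}$ of $Z$, and put $S=\sum_i\psi(Z_i)$. Let $A$ be the $2n_0\times m$ matrix whose $i$th block has columns $n_0^{-1/2}\chi(Z_i)\nabla\psi_j(Z_i)$, and put $G=A^\top A$. Define $G'$ in the same way, with the vectorized $\nabla(\chi\nabla\psi_j)$ in place of $\chi\nabla\psi_j$.

We have $\mathbb EG=I$, $\|\mathbb EG'\|\le\Lambda^2$ and $\|G'\|\le\Lambda^2K$. The summands of $G$ and $G'$ have norms at most $K/n_0$ and $\Lambda^2K/n_0$. Since $n_0/K\ge cn^\eta$, the Chernoff bounds give
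$$P(\|G-I\|>1/4)\le n^{-3},\qquad\mathbb E\|G'\|\le C\Lambda^2. \tag{4}$$

Choose a smooth function $\rho(G)\in[0,1]$ that equals $1$ for $\|G-I\|\le1/4$, vanishes for $\|G-I\|\ge1/2$, and is 8-Lipschitz in operator norm. It is obtained by mollifying a piecewise linear function of $\|G-I\|$. For $v\in\mathbb R^m$ define
$$U=AG^{-1}v,\qquad W_i=n_0^{-1/2}\rho\,\chi(Z_i)U_i\in\mathbb R^2,$$
with $W=0$ where $\rho=0$. The derivative of $S$ along $W$ is $\rho A^\top U=\rho v$.

*Step 2: its divergence.* Write $\partial_j$, $1\le j\le2n_0$, for the coordinate derivatives. Where $\rho\ne0$, we have $|U|^2\le2|v|^2$, $\|AG^{-1}\|^2\le2$, and
$$\partial_jU=(I-AG^{-1}A^\top)(\partial_jA)G^{-1}v-AG^{-1}(\partial_jA)^\top U.$$
The first factor on the right is an orthogonal projection, and $\sum_j|(\partial_jA)G^{-1}v|^2\le4\|G'\||v|^2$. Each $\partial_jA$ has a single nonzero block, of norm at most $\Lambda\sqrt{K/n_0}\le\Lambda$. Hence $\sum_j|(\partial_jA)^\top U|^2\le2\Lambda^2|U|^2$.

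Also $\|\partial_jG\|\le2\Lambda$. Thus $|\nabla\rho|^2\le Cn_0\Lambda^2$, and $\nabla\rho$ vanishes outside the event in (4). The product rule and (4) now give
$$\mathbb E\|\nabla W\|_{\mathrm F}^2\le C\Lambda^2|v|^2/n.$$

Each $W_i$ has compact support in its own variable $Z_i\in\Omega$. Two integrations by parts therefore yield
$$\mathbb E(\operatorname{div}W)^2=\mathbb E\operatorname{tr}\big((\nabla W)^2\big)\le\mathbb E\|\nabla W\|_{\mathrm F}^2.$$
Let $\lambda$ be the subprobability measure defined by $\int f\,d\lambda=\mathbb E[\rho f(S)]$. For smooth bounded $f$,
$$\Big|\int\partial_vf\,d\lambda\Big|=\big|\mathbb E[f(S)\operatorname{div}W]\big|\le\frac{C\Lambda|v|}{\sqrt n}\|f\|_\infty. \tag{5}$$

*Step 3: replacement.* Change the observations from $Q$ to $Q'$ one at a time. At a given step, let $Y$ be the sum of $\psi$ over the other $n-1$ observations. Each of these can be drawn from $\mathrm{Unif}(\Omega)$ with probability $c_0$, and from a residual law otherwise. Except with probability $e^{-cn}$, at least $rn_0$ of them use the uniform component. By (4), the law of $Y$ is thus within $Cn^{-3}$ of $\lambda^{*r}*\lambda'$ for some probability measure $\lambda'$.

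Take $f\in C_c^\infty(\mathbb R^m)$ with $|f|\le1$, and set $h(w)=\int f(w+s)\,d(\lambda^{*r}*\lambda')(s)$. Applying (5) to each of the $r$ factors gives
$$\|\partial_v^rh\|_\infty\le(C\Lambda|v|/\sqrt n)^r.$$
Fix $z_0\in\mathcal A$ and expand $h(\psi(z))$ about $\psi(z_0)$ to order $r-1$. The Taylor polynomial has degree at most $rM$ in $z$, so $Q-Q'$ annihilates it. By M III, $|\psi(z)-\psi(z_0)|\le B$ on $\mathcal A$. The remainder there is at most $(C\Lambda B/\sqrt n)^r\le Cn^{-2}$.

Each replacement therefore changes the expectation of $f$ by at most $Cn^{-2}$. Summing over the $n$ steps proves the theorem. ∎

### 4.3 Choice of the Weight

To reach degrees near $\sqrt n$, we need a weight that avoids the $M^2$ loss in Markov's inequality.

**Lemma 3.** *Fix a compact interval $I$ inside an open interval $I'$. For every $M\ge1$ there are functions $0\le w\le\tilde w\le C$, supported in a fixed compact subinterval of $I'$, with the following properties. We have $w\le1$, $w=1$ on $I$, $\sqrt w\in C^2$ and $|(\sqrt w)'|^2\le CM^2\tilde w$. For polynomials $q$ of degree at most $M$,*
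$$\int\tilde wq^2\le C\int wq^2,\qquad\int wq'^2\le CM^2\int wq^2,\qquad\sup\tilde wq^2\le CM\int wq^2. \tag{6}$$

**Proof.** Let $g_\tau(s)=(1-s^2)_+^\tau$ and $E_\tau=\int g_\tau q^2$, and take $\tau\ge M$. The Gegenbauer operator has eigenvalues $j(j+2\tau+1)$, so $\int g_{\tau+1}q'^2\le4\tau^2E_\tau$. Integration by parts and Cauchy–Schwarz give
$$2\tau(E_{\tau-1}-E_\tau)=\int g_\tau\,(sq^2)'\le E_\tau+4\tau\sqrt{E_{\tau-1}E_\tau}.$$
It follows that $E_{\tau-1}\le9E_\tau$. Applied to $q'$, this also gives $\int g_\tau q'^2\le36\tau^2E_\tau$. Consequently
$$\sup g_\tau q^2\le\int|(g_\tau q^2)'|\le30\tau E_\tau.$$
For $\tau=M+4$, the pair $(g_\tau,g_{\tau-2})$ therefore satisfies (6). It also satisfies $|g_\tau'|^2\le4\tau^2g_\tau g_{\tau-2}$.

Rescale both functions to a small fixed interval $[-h,h]$, and divide both by the integral of the first. Convolve them with the indicator of the $h$-neighborhood of $I$ to obtain $w$ and $\tilde w$. Then $w\le1$, $w=1$ on $I$, and $\tilde w\le81$. Averaging over translates preserves (6), and Cauchy–Schwarz gives $|w'|^2\le CM^2w\tilde w$. The function $w$ is positive inside its support. Near an endpoint it is a positive polynomial times the distance to that endpoint raised to the power $\tau+1\ge6$. Hence $\sqrt w\in C^2$. ∎

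**Lemma 4.** *Assume A I. For large $M$, a function $\chi$ satisfying M I–M III exists in each of the following cases.*

*(a) $\Omega=\operatorname{int}\mathcal X$ and $\mathcal A$ is a fixed closed rectangle in $\Omega$. Here $K=CM^2$, $\Lambda=CM$ and $B=C\sqrt{\log M}$.*

*(b) For $\gamma_0\in\mathcal J$, $u_0=u(\gamma_0,\cdot)$ and $\delta=c_2M^{-2}$ with a small fixed $c_2$,*
$$\Omega=\{t\in\operatorname{int}\mathcal T,\ |y-u_0(t)|<1-\delta\},\qquad\mathcal A=\{t\in\mathcal T,\ |y-u_0(t)|\le1+\delta\}.$$
*Here $K=\Lambda=CM^4$ and $B=CM^2$.*

**Proof.** (a) Apply Lemma 3 to the two sides of $\mathcal A$ and set $\chi(t,y)=\sqrt{w_1(t)w_2(y)}$. Then $|\nabla\chi|^2\le CM^2\tilde w_1\tilde w_2$. Conditions M I and M II follow by applying (6) in each variable to the first and second derivatives of $p$.

On the convex set $\mathcal A$, the value $p(z)$ differs from the mean of $p$ by at most $C\int_{\mathcal A}|\nabla p(z')|\,|z-z'|^{-1}dz'$ (Gilbarg and Trudinger, 2001, Lemma 7.16). Recall that $\chi=1$ on $\mathcal A$. By M I, the region $|z-z'|<1/M$ contributes at most $C\|p\|_\chi$. By Cauchy–Schwarz, the rest contributes at most $C\sqrt{\log M}\,\|p\|_\chi$.

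(b) The slope of $u_0$ is uniformly bounded. Every point of $\mathcal A$ is therefore a vertex of a triangle of fixed shape and size contained in $\mathcal A$. Markov's inequality along its two sides gives
$$\sup_{\mathcal A}|\nabla q|\le CM^2\sup_{\mathcal A}|q|\qquad(\deg q\le M).$$
The triangle at a maximizer of $|q|$ thus contains a disc of radius $cM^{-2}$ on which $|q|\ge\frac12\sup_{\mathcal A}|q|$.

Choose a smooth $\chi$ with compact support in $\Omega$ and $|\nabla\chi|\le C/\delta$, equal to $1$ at the points of $\mathcal A$ at distance at least $C\delta$ from $\partial\mathcal A$. If $c_2$ is small, $\chi=1$ on the concentric disc of half the radius. Hence $\sup_{\mathcal A}q^2\le CM^4\,\mathbb E(\chi q)^2(Z)$. This gives $\sup_{\mathcal A}|\nabla p|\le CM^2\|p\|_\chi$ and $\sup|\nabla(\chi\nabla p)|\le CM^4\|p\|_\chi$. Any two points of $\mathcal A$ are joined within $\mathcal A$ by a path of bounded length, so all three conditions follow. ∎

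## 5 Learning Theory

The lower bound is obtained in three steps.

1. We choose two clusters whose members have matching power sums up to order $k-1$.
2. We modify the law of the first cluster, by an amount too small to detect reliably, so that it shares many moments with the law of the second.
3. We use Theorem 2 to couple the samples and Lemma 1 to compare their embeddings.

**Theorem 5.** *Assume A I and fix $\eta\in(0,1/2)$.*

*(a) If $\alpha>0$ and $D\le n^{1/2-\eta}$, then*
$$\mathcal R_n^\beta(\sigma,L)\ge\frac cD\Big(\frac Dn\Big)^{1/(2k)}.$$

*(b) If $\alpha=0$ and $D\le n^{1/13}$, then*
$$\mathcal R_n^\beta(\sigma,L)\ge\frac c{D^2}\Big(\frac{D^2}n\Big)^{1/(2k)}.$$

*(c) Every estimator, stable or not, has worst-case risk at least $c/n$.*

*For $k=1$, all three bounds also hold for the risk averaged over the uniform prior on $\mathcal J$.*

Appendix A contains the proof. The next theorem shows that (a) is sharp up to a logarithm when $\beta=1$. It also shows that the threshold $\sqrt n$ is a real feature of the problem.

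**Theorem 6.** *Assume A I and A II, let $\alpha\in[0,1)$, and fix $\eta\in(0,1/2)$. There is a constant $\kappa$ such that the following hold whenever $L\ge n^\kappa$.*

*(a) If $\kappa\log n\le D\le n^{1/2-\eta}$, then*
$$\mathcal R_n^1(\sigma,L)\le\frac CD\Big(\frac{D\log n}n\Big)^{1/(2k)}.$$

*(b) If $D\ge n^{1/2+\eta}$, then $\mathcal R_n^1(\sigma,L)\le C(\log n)/n$.*

Appendix B contains the proof. Informally, the embedding divides the observation space into about $D^2$ cells. While each cell holds many observations, the estimator sees blurred band edges. Once the cells far outnumber the observations, it can locate individual observations much more finely than the cell width.

## 6 Results and Discussion

### 6.1 The Optimal Exponent

Theorems 5 and 6 immediately give the following.

**Corollary 7.** *Assume A I, A II and $\alpha>0$. Let $D=n^{a+o(1)}$ with $a>0$ and $a\ne1/2$. Let $L\ge n^\kappa$, where $\kappa$ is sufficiently large in terms of $a$ and the model. Then*
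$$\mathcal R_n^1(\sigma,L)=\begin{cases}n^{-\frac{1+(2k-1)a}{2k}+o(1)},&a<1/2,\\[2pt] n^{-1+o(1)},&a>1/2.\end{cases}$$

This covers a shrinking bandwidth $\sigma=n^{-a}$, $a\le1$, with $L=n^\kappa$. It also covers a fixed bandwidth with $\log L=n^a$. At $a=1/2$ the exponent jumps from $\frac12+\frac1{4k}$ to $1$. Table 1 gives examples.

| Resolution | $k=1$ | $k=2$ | General $k$ |
|---|---|---|---|
| $a\downarrow0$ | $1/2$ | $1/4$ | $1/(2k)$ |
| $a\uparrow1/2$ | $3/4$ | $5/8$ | $1/2+1/(4k)$ |
| $a>1/2$, or unrestricted estimators | $1$ | $1$ | $1$ |

*Table 1: Optimal error exponents under the assumptions of Corollary 7.*

### 6.2 Consequences for Distribution Regression

**Corollary 8.** *Assume A I. Apply distribution regression, with $\beta$ and $\mathfrak L$ fixed, to the Gaussian embedding of the test sample. Allow any training set that is independent of the test sample and has labels in the range of $\theta$. Fix $s>0$.*

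*(a) For every $\alpha\in[0,1)$, if $\sigma$ is fixed and $\xi\ge n^{-s}$, the worst-case risk is at least $cn^{-1/(2k)}/\log^2n$.*

*(b) Let $\alpha>0$ and suppose the worst-case risk is $o(n^{-3/4})$. If $\sigma$ is fixed, then $\log(1/\xi)\ge n^{1/2-o(1)}$. If instead $\xi\ge n^{-s}$, then $\sigma\le n^{-1/2+o(1)}$.*

**Proof.** By (2), we may take $L=\max(n,C\xi^{-1/2})$ for every training set. The two clusters used in Appendix A do not depend on $F$, so the bounds survive averaging over training sets. We also have $D\le\log L+\sqrt{\log L}/\sigma$.

In (a), $D\le C\log n$, and Theorem 5 applies. In (b), Theorem 5(a) gives risk at least $cn^{-3/4}$ whenever $D\le n^{1/2-\eta}$. Hence $D\ge n^{1/2-o(1)}$, and both conclusions follow. ∎

Under A II, error $O((\log n)/n)$ is attainable for every fixed $k$ without labels. The loss in Corollary 8(a) is therefore polynomial, and simulating more orbits cannot remove it.

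For $k=1$, the corollary applies to the single-spacecraft regressor of Sharma and Cutler with a Gaussian embedding. That regressor is also the one they apply to manually labeled Doppler data. For $k\ge2$, the corollary applies to direct regression from the mixture, which they expected to converge slowly. It does not cover their pipeline with a learned classifier, because the classifier also reads individual observations.

## 7 Conclusions and Future Work

Under uniform noise, the sufficiency of the Gaussian embedding does not ensure that a regularized estimator can use it efficiently. For observable systems with clutter, we determined the best exponent for Lipschitz estimators on both sides of $D\approx\sqrt n$ and showed that it is discontinuous there.

Several questions remain. Without clutter we have not determined the sharp dependence on $D$. We have not treated the critical window, vector measurements, or visibility windows that depend on the orbit. The estimators in Theorem 6 establish what is possible in principle, and we do not show that ridge regression attains their rates.

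## Appendix

### A Proof for Theorem 5

We prove (a) and (b) together, taking $\eta=1/14$ in (b). Let $M=\lceil4ebD/\beta\rceil$ and $r=\lceil4/\eta\rceil$. Put $M_*=M$ in (a) and $M_*=M^2$ in (b). For a small constant $c_3\in(0,1)$, define
$$\varepsilon=\frac{c_3}{M_*}\Big(\frac{M_*}n\Big)^{1/(2k)}.$$
Note that $\varepsilon\ge c/n$ and $\varepsilon M_*\to0$.

**The two clusters.** Let $s_1,\dots,s_k$ and $s_1',\dots,s_k'$ be the roots of $T_k-\frac12$ and $T_k+\frac12$, where $T_k$ is the Chebyshev polynomial. All these roots lie in $[-1,1]$. By Newton's identities their power sums agree up to order $k-1$. Their maxima are $\cos(\pi/(3k))$ and $\cos(2\pi/(3k))$.

Take $\gamma_0$ in the box concentric with $\mathcal J$ and of half its size, and let $e_1$ be the first coordinate vector. Set
$$\gamma_j=\gamma_0+\varepsilon s_je_1,\qquad\gamma_j'=\gamma_0+\varepsilon s_j'e_1.$$
Then $\theta(\Gamma)-\theta(\Gamma')\ge c\varepsilon$.

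Write $\Delta=f_{\Gamma'}-f_\Gamma$ and $u_s(t)=u(\gamma_0+se_1,t)$. For $t\in\mathcal T$ and a polynomial $q(y)$, expand $s\mapsto\int_{u_s(t)-1}^{u_s(t)+1}q$ about $0$. The terms of order below $k$ cancel between the clusters, so
$$\Big|\int q(y)\Delta(t,y)\,dy\Big|\le C\varepsilon^k\max_{j<k}\ \sup_{|s|\le\varepsilon}\big|q^{(j)}(u_s(t)\pm1)\big|. \tag{7}$$

**Matching the moments.** In (a), let $w_t=w$ be the weight of Lemma 3 for degree $rM$. Choose it equal to $1$ on $[\min u-1,\max u+1]$ and supported inside the vertical side of $\mathcal X$. Put $\Omega=\operatorname{int}\mathcal X$ and $\mathcal A=\mathcal T\times\operatorname{supp}w$.

In (b), take $\delta$, $\Omega$ and $\mathcal A$ from Lemma 4(b), and let $w_t$ be the indicator of $\{y:|y-u_0(t)|<1-\delta\}$. Since $\varepsilon=o(\delta)$, each of the $2k$ bands contains $\Omega$ and lies in $\mathcal A$.

In both cases $f_\Gamma,f_{\Gamma'}\ge c$ on $\Omega$, and $\Delta$ is supported in $\mathcal A$. For $\deg q\le rM$, the derivative of order $j$ in (7) is at most $CM_*^{j+1/2}\|q\|_{L^2(w_t)}$. In (a) this follows from (6). In (b) it follows from the Markov, Nikolskii and growth bounds. The functional in (7) therefore has norm at most
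$$C\varepsilon^kM_*^{k-1/2}=Cc_3^kn^{-1/2},$$
with $C$ independent of $c_3$.

Let $h_t$ be its Riesz representative among the polynomials of degree at most $rM$ in $L^2(w_t)$. Set $g(t,y)=\mathbf 1_{\mathcal T}(t)w_t(y)h_t(y)$. Then $\Delta-g$ annihilates all polynomials in $(t,y)$ of degree at most $rM$, and in particular $\int g=0$. Using (6) or Nikolskii's inequality for the supremum, we have
$$\|g\|_2^2\le Cc_3^{2k}/n,\qquad\|g\|_\infty\le C\sqrt{M_*/n}\to0.$$

Since $g$ vanishes almost everywhere outside $\Omega$, the function $f_\Gamma+g$ is the density of a probability measure $Q$ that dominates $c\,\mathrm{Unif}(\Omega)$. Its chi-square divergence from $P_\Gamma$ is at most $Cc_3^{2k}/n$. For small $c_3$, this gives $\mathrm{TV}(Q^n,P_\Gamma^n)\le1/4$.

**Coupling.** We apply Theorem 2 to $Q$ and $P_{\Gamma'}$. By Lemma 4, both $K$ and $\Lambda^2B^2$ are at most $CM^2\log M$ in (a), and at most $CM^{12}$ in (b). In either case they are at most $n^{1-\eta}$.

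It follows that the empirical moments up to degree $M$ have laws within $1/2$ in total variation under $P_\Gamma^n$ and $P_{\Gamma'}^n$. Couple these moment vectors maximally, and draw samples $x,x'$ conditionally on them. With probability at least $1/2$, the moments agree.

On this event, apply Lemma 1(a) with $L^{1/\beta}$ in place of $L$. This substitution multiplies $D$ by at most $1/\beta$, so
$$\|\Phi(\widehat P_x)-\Phi(\widehat P_{x'})\|\le3L^{-4/\beta}.$$
The two values of any admissible $F$ then differ by at most $3L^{-3}\le3n^{-3}$. The risks at $\Gamma$ and $\Gamma'$ therefore sum to at least $\frac12(c\varepsilon-3n^{-3})$. This proves (a) and (b).

For (c), use the same clusters with $\varepsilon=c_3/n$. By (3), the entire samples can be coupled to agree with probability at least $1/2$, and the same conclusion follows.

All constants are uniform in $\gamma_0$. When $k=1$, integrating the two-point inequality over $\gamma_0$ gives the bounds for the uniform prior. ∎

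### B Proof for Theorem 6

**Separation of clusters.** Let $\varepsilon=d(\Gamma,\Gamma')$, $\Delta=f_\Gamma-f_{\Gamma'}$ and $\Delta_t=\Delta(t,\cdot)$. We claim that, on a set of times of measure at least $|\mathcal T|/2$ and for every $R\ge1$,
$$\int_{|\omega|\le kR}|\mathcal F\Delta_t(\omega)|^2\,d\omega\ge\frac cR\min(1,R\varepsilon)^{2k}. \tag{8}$$

By A I, the functions $(u(\gamma,\cdot)-u(\gamma',\cdot))/|\gamma-\gamma'|$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $\mathcal T$. By Montel's theorem and A II, their closure in $C(\mathcal T)$ is compact and consists of nonzero analytic functions. The measure of the set where such a function has modulus below $c$ thus tends to zero uniformly as $c\to0$. Writing $y_i=u(\gamma_i,t)$ and $y_j'=u(\gamma_j',t)$, we conclude that for at least half of all times,
$$|y_i-y_j'|\ge c|\gamma_i-\gamma_j'|\qquad\text{for all }i,j.$$

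Fix such a time. Uniformly in real $s$, the fraction of $\omega\in[R/2,R]$ with $|\sin s\omega|<c\min(1,R|s|)$ also tends to zero with $c$. So for at least half of these $\omega$, we have $|\sin l\omega|\ge c$ for $1\le l\le k$ and
$$|e^{\mathrm i\omega y_i}-e^{\mathrm i\omega y_j'}|\ge c\min(1,R|\gamma_i-\gamma_j'|)\qquad\text{for all }i,j.$$
Every pairing of these two lists of complex numbers then has a pair at distance at least $c\min(1,R\varepsilon)$. By Ostrowski's theorem and Newton's identities, their power sums of some order $l\le k$ differ by at least $c\min(1,R\varepsilon)^k$. Since
$$\mathcal F\Delta_t(\omega)=\frac{1-\alpha}{k|\mathcal T|}\,\frac{\sin\omega}{\omega}\sum_j\big(e^{\mathrm i\omega y_j}-e^{\mathrm i\omega y_j'}\big), \tag{9}$$
integrating $\sum_{l\le k}|\mathcal F\Delta_t(l\omega)|^2$ proves (8). Taking $R=\max(1,1/\varepsilon)$ also gives
$$\|f_\Gamma-f_{\Gamma'}\|_2^2\ge c\,d(\Gamma,\Gamma'). \tag{10}$$

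**Construction of the estimator.** Let $\mathcal N$ be an $n^{-3}$-net of $\mathcal J^k$ with $|\mathcal N|\le n^C$. In each regime we will find $\varepsilon_n$ and, for each $\Gamma\in\mathcal N$, a set $\mathcal G_\Gamma\subset\mathcal X^n$ with $P_\Gamma^n(\mathcal G_\Gamma)\ge1-1/n$. These will satisfy, for $x\in\mathcal G_\Gamma$, $x'\in\mathcal G_{\Gamma'}$ and $\nu=\widehat P_x-\widehat P_{x'}$,
$$\|\Phi(\nu)\|\le\operatorname{diam}(\mathcal J)/L\quad\Longrightarrow\quad d(\Gamma,\Gamma')\le\varepsilon_n. \tag{11}$$

Following McShane (1934), define
$$F(\mu)=\min_{\Gamma\in\mathcal N}\Big\{\theta(\Gamma)+L\inf_{x\in\mathcal G_\Gamma}\|\mu-\Phi(\widehat P_x)\|\Big\},$$
truncated above at $\max\theta$. This function is $L$-Lipschitz. At the embedding of $x\in\mathcal G_\Gamma$, the term for $\Gamma$ equals $\theta(\Gamma)$. By (11), every other term is at least $\theta(\Gamma)-\varepsilon_n$. The risk on $\mathcal N$ is thus at most $\varepsilon_n+C/n$, and (3) extends this bound to $\mathcal J^k$.

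It remains to establish (11). For $\kappa\ge3$, its premise and Lemma 1(b) imply
$$\sup_{|\omega|\le c_1D}|\mathcal F\nu(\omega)|\le C(n^{-\kappa/8}+e^{-cD}). \tag{12}$$

**Part (a).** Let $\Pi$ be the projection in $L^2(\mathbb R^2)$ onto frequencies of modulus at most $c_1D$. We first show that
$$\|\Pi\Delta\|_2\ge cD^{-1/2}\min(1,D\varepsilon)^k-Ce^{-cD}. \tag{13}$$

Take $M=\lfloor c_4D\rfloor$ with $c_4$ small. Choose $\zeta(t)\in[0,1]$, supported in $\mathcal T$ and equal to $1$ on its middle three quarters, with $\|\zeta^{(j)}\|_\infty\le(CM)^j$ for $j\le M$. This standard Ehrenpreis cutoff is an indicator convolved with $M$ uniform densities of width $c/M$.

Let $\Pi_y$ project onto $y$-frequencies in $[-M,M]$. Put $h=\zeta\,\Pi_y\Delta$ and
$$E^2=\langle h,\Delta\rangle=\int\zeta|\Pi_y\Delta|^2\ge\|h\|_2^2.$$
By (8) with $R=M/k$, we have $E\ge cD^{-1/2}\min(1,D\varepsilon)^k$.

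Cauchy's estimates give $|\partial_t^je^{\mathrm i\omega u(\gamma,t)}|\le j!\,C^je^{CM}$ for $|\omega|\le M$. By (9) and Leibniz's rule, $\|\partial_t^Mh\|_2\le(C'M)^M$, with $C'$ independent of $c_4$. The part of $h$ with time frequencies above $eC'M$ therefore has norm at most $e^{-M}$. For small $c_4$, this gives $\|h-\Pi h\|_2\le e^{-M}$. Hence $E^2\le E\|\Pi\Delta\|_2+Ce^{-M}$, which proves (13).

For each pair in $\mathcal N$ with $\Pi\Delta\ne0$, let $\varphi=\Pi\Delta/\|\Pi\Delta\|_2$. Then $\|\varphi\|_2=1$, and both $\|\mathcal F\varphi\|_1$ and $\|\varphi\|_\infty$ are at most $CD$. Let $\mathcal G_\Gamma$ be the event that all these functions satisfy
$$\Big|\int\varphi\,d(\widehat P_x-P_\Gamma)\Big|\le C\sqrt{(\log n)/n}.$$
The densities are bounded and $D\le n^{1/2-\eta}$. For large $C$, Bernstein's inequality and a union bound thus give $P_\Gamma^n(\mathcal G_\Gamma)\ge1-1/n$.

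Under the premise of (11), Fourier inversion and (12) give, for large $\kappa$,
$$\|\Pi\Delta\|_2=\int\varphi\Delta\le C\sqrt{(\log n)/n}.$$
The bound on $\|\Pi\Delta\|_2$ is trivial if $\Pi\Delta=0$. By (13) and $D\ge\kappa\log n$,
$$\min(1,D\varepsilon)^k\le C\sqrt{D(\log n)/n}<1.$$
So (11) holds with $\varepsilon_n=CD^{-1}(D(\log n)/n)^{1/(2k)}$.

**Part (b).** Let $r=\lceil4/\eta\rceil$, $\varrho=n^{-1/2-\eta/2}$, $\varepsilon_n=C_1(\log n)/n$ and $\delta=n^{-C_1}$, where $C_1$ is large. Let $\mathcal G_\Gamma$ consist of the samples with the following properties.

1. For every $\Gamma'\in\mathcal N$ with $d(\Gamma,\Gamma')>\varepsilon_n$, we have $\prod_if_\Gamma(x_i)>\prod_if_{\Gamma'}(x_i)$.
2. No observation is within $\delta$ of the boundary of any band occurring in $\mathcal N$.
3. Distinct observations are more than $2\delta$ apart.
4. Every disc of radius $\varrho$ contains at most $r$ observations.

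By (10) and boundedness of the densities, property 1 fails for a given $\Gamma'$ with probability at most $(\int\sqrt{f_\Gamma f_{\Gamma'}})^n\le e^{-cn\varepsilon_n}$. Properties 2, 3 and 4 fail with probabilities at most $Cn|\mathcal N|\delta$, $Cn^2\delta^2$ and $Cn^{r+1}\varrho^{2r}\le Cn^{-3}$. Thus $P_\Gamma^n(\mathcal G_\Gamma)\ge1-1/n$ for large $C_1$.

Suppose that $x\in\mathcal G_\Gamma$, $x'\in\mathcal G_{\Gamma'}$ and $d(\Gamma,\Gamma')>\varepsilon_n$. If every point of $x$ had a point of $x'$ within $\delta$, property 3 would make this pairing a bijection. By property 2, the two samples would have the same likelihood at every member of $\mathcal N$. This contradicts property 1. So some point $z_0$ of $x$ is more than $\delta$ from all of the other $2n-1$ points.

We isolate $z_0$ by an interpolating test function, as in Prony's method. Let $z_1,\dots,z_l$ be the other points within $\varrho$ of $z_0$, so that $l\le2r$. Fix a Schwartz function $\Psi$ with $\Psi(0)=1$ and Fourier transform supported in the unit disc. With $R=c_1n^{1/2+\eta}\le c_1D$, define
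$$\varphi(z)=\Psi\big(R(z-z_0)\big)\prod_{j=1}^l\frac{|z-z_j|^2}{|z_0-z_j|^2}.$$
This function equals $1$ at $z_0$ and vanishes at $z_1,\dots,z_l$. At every remaining point $R|z-z_0|\ge c_1n^{\eta/2}$, so the rapid decay of $\Psi$ gives $|\varphi|\le n^{-2}$. Hence
$$\Big|\int\varphi\,d\nu\Big|\ge\frac1{2n}.$$

On the other hand, $\mathcal F\varphi$ is supported in $\{|\omega|\le R\}$. Expanding the product in powers of $z-z_0$ shows that $\|\mathcal F\varphi\|_1\le C\delta^{-4r}$. Under the premise of (11), inequality (12) would give
$$\Big|\int\varphi\,d\nu\Big|\le Cn^{4rC_1}(n^{-\kappa/8}+e^{-cD}).$$
For large $\kappa$ this is a contradiction, which proves (11) and the theorem. ∎
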